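# The Worst-Case Price of Gradient Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

DecGD and its relatives AEGD and AEGDM see a stochastic loss $f(x;S)$ only through one initial value and the surrogate gradients $\nabla\sqrt{f(x;S)+c}$. We ask what any method with this feedback can achieve. In the non-convex setting we assume non-negative losses, bounded surrogate gradients, a smooth mean with bounded initial value, and one query per sample. With these bounds and $c$ fixed, and in dimension at least a constant times $\log T$, the optimal worst-case rate for the expected smallest squared gradient norm among $T$ iterates is $\Theta(1/\sqrt{\log T})$. Reaching gradient norm $\epsilon$ therefore takes $\exp(\Theta(\epsilon^{-4}))$ iterations, whereas SGD needs $O(\epsilon^{-4})$ on the same hard instances. For bounded convex online losses and fixed $c$, linear regret is unavoidable. We find the exact linear coefficient for deterministic methods, in the worst case over domains and gradient bounds, and give a method that attains it.

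## 1 Introduction

The problem studied in this paper is

$$\min_x\ f(x):=\mathbb E_S f(x;S),\tag{1}$$

where $f(x;S)\ge0$ is the loss on a random sample $S$. If $f$ is smooth and the gradient noise has bounded variance, stochastic gradient descent (SGD) finds a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-4})$ iterations [5]. This order is optimal [6].

Shao and Lin [1] proposed to factor each stochastic gradient as $2l\,\nabla l$, where $l=\sqrt{f(\cdot\,;S)+c}$ and $c>0$. Their method, DecGD, keeps the surrogate gradient $\nabla l$ and replaces the factor $l$ by a recursively updated vector. They state an $O(\sqrt T)$ regret bound and, under hypotheses on the trajectory, an $O(\log T/\sqrt T)$ bound on $\min_t\mathbb E\|\nabla f(x_t)\|^2$. They ask for sharper bounds and suggest combining DecGD with Adam.

After initialization, however, DecGD uses the losses only through their surrogate gradients. Any limit on the information in these gradients applies to every learning rate schedule, momentum rule and preconditioner built from them. We determine this limit in both settings of [1].

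**Contributions.**

- Under Assumption 2 and in dimension $\Omega(\epsilon^{-4})$, a method that reads $k$ loss values and outputs $M$ candidates needs $k+\log M=\Omega(\epsilon^{-4})$ for some candidate to be $\epsilon$-stationary with probability $1/2$. This holds however many surrogate gradients it uses (Theorem 2).
- Under the same assumption, $\exp(O(\epsilon^{-4}))$ iterations suffice (Theorem 3). The optimal best-iterate rate is thus $\Theta(1/\sqrt{\log T})$, in the ranges of dimension given in Corollary 1.
- For convex online losses in $[0,B]$, we find the smallest coefficient of $T$ in a regret bound that deterministic methods can guarantee for all domains and gradient bounds. Randomization improves it by at most a constant factor (Theorem 1).

**Related Work.** The square-root decomposition was brought to optimization by Liu and Tian in AEGD [2], and developed in AEGDM [3] and SGEM [4]. Their stochastic and online guarantees depend on an auxiliary variable at time $T$, which may be very small. We know of no earlier lower bound for all methods that use surrogate gradients.

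Failure to converge is known for particular methods, including Adam [8], stochastic Polyak steps [9] and clipped SGD [10]. General biased oracles are studied in [11, 12]. The closest work on returning a list is by Diakonikolas, Karmalkar, Park and Tzamos [13], who relate optimization under additive oblivious noise to list-decodable mean estimation. Here the hidden quantity is a multiplier, and it is determined by the same function whose gradient is observed. That incomplete feedback can force linear regret is familiar from partial monitoring [14].

The $\Omega(\epsilon^{-4})$ bound of Arjevani et al. [6] slows down the discovery of the chain of Carmon et al. [7]. Our exponent has the same product form as their bound, but we need an instance in which a method cannot even check its guesses. We use a different construction for this purpose. The proofs also borrow three known devices: lamination from the calculus of variations [15], encoding a mean in a biased sign as in local privacy [16], and rounding to shifted grids as in reproducible learning [17].

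**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. Products of vectors are element-wise. A point is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. The letter $C$ denotes universal constants, and symbols introduced inside a proof are local to it. For a loss scale $B>0$ we put

$$\delta=\sqrt{B+c}-\sqrt c,\qquad\text{so that}\qquad \frac{B^2}{4(B+c)}\le\delta^2\le\frac{B^2}{B+c}.$$

## 2 Surrogate Methods

**Intuition.** A surrogate gradient does not reveal whether the sampled loss is high or low. Suppose that high-loss samples tend to slope one way and low-loss samples the other. The two tendencies can cancel in the distribution of $\nabla l$ and still contribute to $\nabla f=2\mathbb E[l\nabla l]$. The method must then guess that contribution. We show that it can be forced to guess about $\epsilon^{-2}$ directions, each containing about $\epsilon^{-2}$ bits.

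**Gradient Decomposition.** Let $f_t$ be the loss in round $t$, let $g_t$ be its gradient or a subgradient at $x_t$, and write

$$l_t=\sqrt{f_t+c},\qquad s_t=\frac{g_t}{2l_t(x_t)}.$$

A *surrogate method* observes $s_1,s_2,\dots$ and the single value $l_1(x_1)$. It chooses each $x_t$ by an arbitrary, possibly randomized, rule based on its earlier observations. It may know the horizon and all constants in the assumptions.

More generally, a *method with $k$ readings* observes every $s_t$ and may ask for $l_t(x_t)$ in at most $k$ rounds of its choice. A surrogate method uses at most one reading.

**Update Rules.** DecGD starts from $v_0=l_1(x_1)\mathbf 1$ and computes

$$m_t=\gamma m_{t-1}+s_t,\qquad v_t=v_{t-1}+m_t(x_t-x_{t-1}),\qquad x_{t+1}=x_t-2\eta v^*m_t,$$

where $v^*$ is $v_t$ or its running minimum. It is a surrogate method, and remains one with schedules, weight decay or projection.

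Our online method replaces $v_t$ by a scalar inferred from the domain $\mathcal X$. If a convex loss bounded by $B$ rises steeply from $x_t$ across $\mathcal X$, its value at $x_t$ cannot be large.

> **Algorithm 1** (input: $x_1\in\mathcal X$, $B$, $c$, $\eta$). For $t=1,\dots,T$:
>
> 1. $w_t\leftarrow\max_{y\in\mathcal X}\langle s_t,y-x_t\rangle$
> 2. $\bar l_t\leftarrow\sqrt{B+c+w_t^2}-w_t$ and $a_t\leftarrow\bar l_t^{\,2}-c$ (bound the unseen loss)
> 3. $v_t\leftarrow\sqrt c+a_t(\bar l_t-\sqrt c)/B$ (balance the two possible errors)
> 4. $x_{t+1}\leftarrow\Pi_{\mathcal X}(x_t-2\eta v_ts_t)$ (take a projected step)

**Relevance and Difference.** AEGD and AEGDM are surrogate methods, as is any Adam-type rule applied to the vectors $s_t$. Ordinary SGD and Adam are not, because they use $g_t$. For the same reason, SGEM with non-zero momentum is not covered.

## 3 Convergence Analysis

We treat the online convex setting first and then the stochastic non-convex setting, which contains the main result. All proofs are in the appendices.

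### 3.1 Online Convex Optimization

The method plays $x_t\in\mathcal X$, and its regret is $R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)$.

**Assumption 1.** (1) $\mathcal X$ is compact and convex, with diameter at most $D$. (2) Each $f_t:\mathcal X\to[0,B]$ is convex and continuous. (3) The subgradient $g_t$ is chosen by the adversary, and $\|s_t\|\le G$.

Define

$$\rho(a)=\frac{a(B-a)}{B}\Big(1-\sqrt{\frac{c}{a+c}}\Big),\qquad \rho^*=\max_{0\le a\le B}\rho(a).$$

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *Algorithm 1 with $\eta=D/(2G\sqrt{(B+c)T})$ satisfies*
$$R(T)\le\rho^*T+2GD\sqrt{(B+c)T},\qquad\text{and}\qquad\rho^*\le\tfrac8{27}\delta^2.$$
2. *Let $\mathcal X$ be the probability simplex in $\mathbb R^d$, with $d\ge2$ and $G\ge B\sqrt{d/(4c)}$. Every deterministic surrogate method has $R(T)\ge(T-1)\max_{1\le i<d}\rho(iB/d)$ on some loss sequence. This coefficient tends to $\rho^*$ as $d\to\infty$.*
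3. *Let $\mathcal X=[-1,1]$ and $G\ge\delta/4$. Every randomized surrogate method has $\mathbb ER(T)\ge(T-1)\delta^2/16$ on a sequence in which $f_1=0$ and the other losses are i.i.d. convex quadratics.*

**Remark 1.** For fixed $c$, part 3 rules out the vanishing average regret stated in [1, Corollary 2], for DecGD and for every other surrogate method playing in $\mathcal X$. For fixed $B$, regret $O(\sqrt T)$ requires $c=\Omega(\sqrt T)$. If $\|g_t\|$ is bounded by a constant, then $G=O(c^{-1/2})$, and part 1 shows that this order of $c$ suffices.

### 3.2 Stochastic Non-convex Optimization

Now the domain is $\mathbb R^d$, and $f_t=f(\cdot\,;S_t)$ for i.i.d. samples $S_t$. Each sample is queried at one point. Write $l(x;S)=\sqrt{f(x;S)+c}$.

**Assumption 2.** (1) Each $f(\cdot\,;S)$ is non-negative and continuously differentiable. (2) $\|\nabla l(x;S)\|\le G$ for all $x$ and $S$. (3) The mean $f$ has an $L$-Lipschitz gradient, and $f(0)\le B$.

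Dominated convergence gives $\nabla f=2\mathbb E[l\nabla l]$. As in [1], only the mean is required to have a prescribed smoothness constant.

Call a family of functions $(\Phi_\theta)$ *$\Gamma$-thin* if, at each $x$, there are finitely many vectors $b_i$, independent of $\theta$, such that

$$\sum_i\|b_i\|\le\Gamma\qquad\text{and}\qquad\nabla\Phi_\theta(x)\in\Big\{\sum_it_ib_i:|t_i|\le1\Big\}\quad\text{for all }\theta.$$

The lower bound rests on two lemmas. The first gives a thin family whose stationary points are hard to guess.

**Lemma 1.** *There are universal constants $\epsilon_0>0$ and $C_0,\Lambda\ge1$ with the following property. Let $64\le N\le n$ be integers, and write $x=(\tau,y)\in\mathbb R\times\mathbb R^{2nN}$. There are a smooth function $K(y)$ and a finite family of smooth functions $H_\theta(x)$ such that, with $\Psi_\theta=K-H_\theta$:*

1. *$K\ge0$, $K(0)=0$ and $\|\nabla K\|\le1$. Also $0\le H_\theta\le2N$, and $H_\theta=0$ for $\|y\|\ge2\Lambda N$.*
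2. *The Hessians of $H_\theta$ and $\Psi_\theta$ have norm at most $C_0$.*
3. *The family $(H_\theta)$ is $C_0\sqrt n$-thin.*
4. *For every fixed $x$ and uniformly random $\theta$, $\ \mathbb P(\|\nabla\Psi_\theta(x)\|\le\epsilon_0)\le2^{-nN/32}$.*

The second shows that a thin family can be hidden behind a random sign.

**Lemma 2.** *Let $(\Phi_\theta)$ be a finite $\Gamma$-thin family of smooth functions on $\mathbb R^d$, with $\Gamma>0$. Suppose that their Hessians are bounded and their gradients vanish outside a closed set $\mathcal A$. For every $\nu>0$ there are random smooth functions $\xi_\theta$, and laws $P_x$ independent of $\theta$, such that for all $x$ and $\theta$:*

1. *Every realization has $|\xi_\theta(x)|\le\nu$ and $\|\nabla(\Phi_\theta+\xi_\theta)(x)\|\le4\Gamma$, and $\xi_\theta(x)=0$ if $\operatorname{dist}(x,\mathcal A)>\nu$.*
2. *$\mathbb E\xi_\theta(x)=0$, and the gradient and Hessian of $x\mapsto\mathbb E\xi_\theta(x)^2$ have norm at most $\nu$.*
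3. *For an independent uniform sign $\sigma$, the law of $\sigma\nabla(\Phi_\theta+\xi_\theta)(x)$ is within $\nu$ of $P_x$ in total variation.*

To state the main results, put

$$L_0=\min\{L,G^2\},\qquad Q=\frac{L_0G^2\delta^4}{\epsilon^4},\qquad \bar Q=\frac{LG^2B^2}{\epsilon^4}.$$

**Theorem 2.** *There is a universal $\kappa>0$ such that the following holds for $0<\epsilon\le\kappa\delta\sqrt{L_0}$ and $d\ge Q$. Take any $T$ and any method with $k$ readings that makes $T$ queries and outputs $M$ points. There is an instance satisfying Assumption 2 on which*

$$\mathbb P(\text{some output is }\epsilon\text{-stationary})\le M\,4^k e^{-\kappa Q}.\tag{2}$$

*The instance may depend on $T$. It also satisfies $\|\nabla f(x;S)\|\le CG\sqrt{B+c}$ for all $x$ and $S$.*

**Theorem 3.** *Let $0<\epsilon\le\sqrt{BL_0}$. There are deterministic surrogate methods that achieve the following on every instance satisfying Assumption 2.*

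1. *$\mathbb E\min_{t\le T}\|\nabla f(x_t)\|^2\le2\epsilon^2$, with $T\le(1+c/B)\,e^{C\bar Q}$ in every dimension.*
2. *$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\le2\epsilon^2$, with $T\le(1+c/B)\,e^{C\bar Q}(2d)^{CLB/\epsilon^2}$.*

**Corollary 1.** *Fix $B,c,G,L$. For all sufficiently large $T$ and all $d\ge C\log T$,*

$$\inf_{\text{surrogate methods}}\ \sup_{\text{Assumption 2}}\ \mathbb E\min_{t\le T}\|\nabla f(x_t)\|^2=\Theta\Big(\frac1{\sqrt{\log T}}\Big).$$

*If also $\log d\le\sqrt{\log T}$, the same holds for the criterion $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2$ used in [1].*

**Remark 2.** When $c\le B$ and $L\le G^2$, we have $\bar Q/36\le Q\le\bar Q$. The exponents in Theorems 2 and 3(1) then agree in all parameters, up to a universal factor. In this regime SGD solves the instances of Theorem 2 in $O(\bar Q)$ iterations [5]. The complexity of surrogate methods is the exponential of that bound.

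**Remark 3.** The hard instances have a smooth mean, independent samples and bounded unbiased gradients. These are the standard assumptions from which [1] starts. Under them alone, no surrogate method has a uniform rate of the form $\operatorname{poly}(d)\,T^{-a}$ with $a>0$. Taking $M=k=1$ in (2) shows more. In a sufficiently large fixed dimension, a single output, such as the last or a random iterate, has worst-case error $\mathbb E\|\nabla f\|^2=\Omega(L_0\delta^2)$ at every horizon.

## 4 Conclusion

Under our assumptions and for fixed $c$, keeping only the surrogate gradient forces linear regret in the convex case and an optimal rate of $1/\sqrt{\log T}$ in the high-dimensional non-convex case. No change to the update rule avoids these limits while the feedback stays the same. Three questions are left open.

- Our non-convex sample losses oscillate rapidly. What is the optimal exponent when each sample has a bounded smoothness constant?
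- Our non-convex losses are $O(B)$ wherever they depend on the hidden parameter, but grow linearly far from that region. Does a bound on the losses over all of $\mathbb R^d$ change the exponent?
- Averaging many independent examples before taking the square root restricts the distribution of the loss. How do the limits depend on the batch size?

## 5 Broader Impact

These are worst-case results and do not contradict the experiments in [1]. They identify the sampled loss value, which is already computed in forming a surrogate gradient, as information that an optimizer should retain.

# Appendices

## A Proof of Theorem 1

**Part 1.** Fix a round, write $l=l_t(x_t)$, and drop the index $t$ from $w,\bar l,a,v$. Convexity and $f_t\le B$ give $l^2+2lw\le B+c$. The number $\bar l$ solves the corresponding equality. Hence

$$\sqrt c\le l\le\bar l\le\sqrt{B+c},\qquad f_t(x_t)\le a\le B,\qquad 2\bar lw=B-a,\qquad \sqrt c\le v\le\bar l.$$

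For $u\in\mathcal X$, put $z=\langle s_t,x_t-u\rangle\ge-w$ and $r=f_t(x_t)-f_t(u)$. Then $r\le\min\{2lz,a\}$. If $z\le0$,

$$r-2vz\le2(v-\sqrt c)|z|\le2(v-\sqrt c)w=\rho(a).$$

If $z>0$, a convex combination of the bounds $r\le2\bar lz$ and $r\le a$ gives

$$r\le2vz+(1-v/\bar l)a=2vz+\rho(a).$$

Thus $R(T)\le\rho^*T+\max_u\sum_t\langle2v_ts_t,x_t-u\rangle$. Projected gradient descent with vectors of norm at most $G'$ has linearized regret at most $D^2/(2\eta)+\eta TG'^2/2$ [18]. Taking $G'=2G\sqrt{B+c}$ proves the regret bound.

For the bound on $\rho^*$, let $\alpha=\sqrt c$, $\beta=\sqrt{B+c}$ and $\ell=\sqrt{a+c}$. Then

$$\rho(a)=\frac{(\ell-\alpha)^2(\beta-\ell)}{\delta}\cdot\frac{(\ell+\alpha)(\ell+\beta)}{\ell(\alpha+\beta)}.$$

The first factor is at most $4\delta^2/27$. The second is at most $2$, because $(\ell-\alpha)(\ell-\beta)\le0$.

**Part 2.** Fix $i$ and let $a=iB/d$. We build one loss sequence for each vertex $e_j$, always with $f_1=0$ and $g_1=0$. For $t\ge2$, let $A_t$ index $i$ largest coordinates of $x_t$. Put $h_t(y)=B\sum_{m\in A_t}y_m$ and $b_t=h_t(x_t)\ge a$. Sequence $j$ uses

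$$f_t=\begin{cases}h_t,&j\notin A_t,\\ \sqrt{c/(b_t+c)}\,\max\{h_t-b_t,0\},&j\in A_t.\end{cases}$$

In the second case choose $g_t=\sqrt{c/(b_t+c)}\,\nabla h_t$. In both cases $s_t=\nabla h_t/(2\sqrt{b_t+c})$, whose norm is at most $G$. By induction, the method plays the same points on all $d$ sequences.

The average over $j$ of the regret against $e_j$ in round $t$ is

$$\Big(1-\frac aB\Big)b_t-\frac aB(B-b_t)\sqrt{\frac c{b_t+c}}.$$

This expression increases with $b_t$ and equals $\rho(a)$ at $b_t=a$. Some sequence therefore has regret at least $(T-1)\rho(a)$.

**Part 3.** Let $\theta\in\{-1,1\}$, and let $\sigma_t$ be independent uniform signs. Take $f_1=0$, $g_1=0$ and

$$l_t(x)=\sqrt c+\frac\delta2+\frac{\sigma_t\delta}4(x-\theta)\qquad(t\ge2).$$

Then $f_t=l_t^2-c$ is a convex quadratic with values in $[0,B]$. The feedback $s_t=\sigma_t\delta/4$ does not depend on $\theta$, so neither does $x_t$. The expected regret against $\theta$ in round $t$ is $\delta^2\mathbb E(x_t-\theta)^2/16$. Its average over $\theta$ is at least $\delta^2/16$. Sum over $t$ and choose the worse $\theta$. ∎

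## B Proof of Lemma 1

Each of $2N$ blocks of coordinates contains a well, and $\tau$ acts as a clock. As the clock advances, a well slowly deepens at the origin, moves quickly to a secret location, and then widens and slowly fills. At a stationary point, the effect of the deepening wells on $\partial_\tau\Psi_\theta$ must be cancelled by filling wells. Many secret locations must therefore be correct at once.

**Construction.** Fix three smooth functions with values in $[0,1]$:

- $u(w)$ is a non-increasing function of $\|w\|$, equal to $1$ for $\|w\|\le1$ and to $0$ for $\|w\|\ge2$. We use the same profile in every dimension, so $\|\nabla u\|,\|\nabla^2u\|\le C$.
- $\chi(p)$ equals $0$ for $p\le1/2$ and $1$ for $p\ge1$.
- $\alpha$ is even, compactly supported in $(-1,1)$ and non-decreasing on $[-1,0]$. It has $|\alpha'|\le1$ everywhere and $\alpha'=1$ on $[-3/4,-1/4]$.

Let $\mathcal C$ be a maximal subset of the ball of radius $8$ in $\mathbb R^n$ with pairwise distances at least $4$. Comparing volumes gives $|\mathcal C|\ge2^n$. The parameter is $\theta=(\theta_1,\dots,\theta_{2N})\in\mathcal C^{2N}$.

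Split $y$ into blocks $y_1,\dots,y_{2N}\in\mathbb R^n$. The *phase* of block $j$ is the number $p_j\in[-N,N)$ congruent to $\tau-j$ modulo $2N$. Exactly one phase lies in each interval $[i,i+1)$ with integer $-N\le i<N$. Define

$$\lambda(p)=1+\chi(p)N^{-1/4}|p|^{3/4},\qquad w_j=\frac{y_j}{\lambda(p_j)}-\chi(p_j)\theta_j,\qquad W_j=u(w_j),$$

$$H^0_\theta=\sum_{j=1}^{2N}\alpha(p_j/N)W_j,\qquad \Xi(y)=u\Big(\frac y{\Lambda N}\Big),\qquad H_\theta=\Xi H^0_\theta,$$

$$K(y)=\beta\Big(\sqrt{1+\|y\|^2}-1\Big)+\frac\beta{\sqrt N}\sum_{j=1}^{2N}\Big(\sqrt{1+\|y_j\|^2}-1\Big).$$

The universal constants $\beta\le1/8$ and $\Lambda\ge1$ are chosen below. The function $H^0_\theta$ is smooth because $\alpha$ vanishes near $\pm1$. Since $\|\nabla K\|\le3\beta$, property 1 holds.

**Property 2.** Let $h(p)$ equal $0$ for $p<0$, $1$ for $0\le p<1$, and $(Np)^{-1/4}$ for $p\ge1$. Then $|\lambda'|+|\chi'|\le Ch$. Comparison with the sums of $i^{-1/2}$, $i^{-5/4}$ and $i^{-3/4}$ over $1\le i\le N$ gives

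$$\sum_jh(p_j)^2\le3,\qquad\sum_j\big(|\lambda''(p_j)|+|\chi''(p_j)|\big)\le C,\qquad\sum_{j:\,p_j\ge1}\frac1{\lambda(p_j)}\le4\sqrt N.\tag{3}$$

In what follows, $\lambda,\chi,h$ are evaluated at $p_j$. The function $W_j$ and its derivatives vanish unless $\|w_j\|<2$, and then $\|y_j\|\le10\lambda$. In that case put

$$V_j=\lambda'y_j/\lambda+\lambda\chi'\theta_j,$$

and otherwise put $V_j=0$. Since $\lambda\le2$ wherever $\chi'\ne0$, we have $\|V_j\|\le Ch$. The chain rule gives

$$\nabla_{y_j}W_j=\frac{\nabla u(w_j)}{\lambda},\qquad \partial_\tau W_j=-\langle\nabla_{y_j}W_j,V_j\rangle.\tag{4}$$

Differentiating again, and using $\lambda\ge1$, gives

$$\|\nabla^2_{y_j}W_j\|\le C,\qquad\|\partial_\tau\nabla_{y_j}W_j\|\le Ch,\qquad|\partial_\tau^2W_j|\le C\big(h^2+|\lambda''|+|\chi''|\big).$$

The first two derivatives of $\alpha(p_j/N)$ in $\tau$ are $O(1/N)$ and $O(1/N^2)$.

The $yy$ part of $\nabla^2H^0_\theta$ is block diagonal with bounded blocks. By (3), the mixed column has bounded norm and the $\tau\tau$ entry is bounded. Together with (4) and Cauchy–Schwarz, this yields universal constants $C_1,C_2$ such that

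$$\|\nabla^2H^0_\theta\|\le C,\quad\|\nabla H^0_\theta\|\le C\sqrt N,\quad|\langle\nabla_yH^0_\theta,y\rangle|\le C_1N,\quad\sum_j\|V_j\|^2\le C_2^2.\tag{5}$$

We also have $\|\nabla\Xi\|\le C/N$, $\|\nabla^2\Xi\|\le C/N^2$ and $\|\nabla^2K\|\le2\beta$. Property 2 follows from the product rule.

**Property 3.** Write $\nabla H_\theta=\Xi\nabla H^0_\theta+H^0_\theta\nabla\Xi$, where $0\le\Xi\le1$ and $0\le H^0_\theta\le2N$. The following vectors are independent of $\theta$ and account for all terms.

- Use $2N\nabla\Xi$ for the second term, and $C\sqrt N e_\tau$ for the $\tau$ derivative.
- The joint $y$-gradient of $H^0_\theta$ in the blocks with $p_j<0$ does not depend on $\theta$. Use it as a single vector, of norm at most $C\sqrt N$.
- If $p_j\ge1$, at most one element of $\mathcal C$ is at distance less than $2$ from $y_j/\lambda(p_j)$. Thus $\nabla_{y_j}H^0_\theta$ is either zero or one fixed vector of norm at most $C/\lambda(p_j)$. By (3), these vectors have total length at most $C\sqrt N$.
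- For the one block with $0\le p_j<1$, use the vectors $C'2^{-n}\zeta$ with $\zeta\in\{-1,1\}^n$. Their total length is $C'\sqrt n$.

In the last case, the set of combinations with coefficients in $[-1,1]$ has support function $C'\mathbb E|\langle\zeta,e\rangle|$, for uniform $\zeta$. For a unit vector $e$, this is at least $C'/\sqrt3$ by Hölder's inequality, since $\langle\zeta,e\rangle$ has second moment $1$ and fourth moment at most $3$. The set therefore contains the ball of radius $C'/\sqrt3$, which contains $\nabla_{y_j}H^0_\theta$ for a large universal $C'$. As $N\le n$, property 3 follows.

**Property 4.** Choose

$$\beta=\frac1{8(4C_2+1)},\qquad\Lambda=\max\{1,2C_1/\beta\},\qquad\epsilon_0=\beta/10,$$

and suppose that $\|\nabla\Psi_\theta(x)\|\le\epsilon_0$.

First, $\|y\|<\Lambda N$. Otherwise, since $H^0_\theta\ge0$ and $\Xi$ is radially non-increasing, (5) would give

$$\Big\langle\nabla_y\Psi_\theta,\frac y{\|y\|}\Big\rangle\ge\frac\beta{\sqrt2}-\frac{C_1}\Lambda>\epsilon_0.$$

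Hence $H_\theta=H^0_\theta$ near $x$.

Call a block *early* if $p_j\in[-3N/4,-N/4)$. There are at least $N/3$ early blocks, and each has $W_j=u(y_j)$. If an early block has $\|y_j\|>1$, the derivative of $\Psi_\theta$ in the direction $y_j/\|y_j\|$ is at least $\beta/\sqrt{2N}$. There are at most $2N\epsilon_0^2/\beta^2=N/50$ such blocks. So at least $N/4$ early blocks have $W_j=1$.

By (4),

$$\partial_\tau H^0_\theta=\frac1N\sum_j\alpha'(p_j/N)W_j-\sum_j\langle\nabla_{y_j}H^0_\theta,V_j\rangle.$$

Here $|\partial_\tau H^0_\theta|\le\epsilon_0$ and $\|\nabla_yH^0_\theta\|\le\|\nabla K\|+\epsilon_0\le4\beta$. Cauchy–Schwarz and (5) give

$$\frac1N\sum_j\alpha'(p_j/N)W_j\le\epsilon_0+4\beta C_2\le\frac18.$$

The blocks with $p_j\le0$ contribute at least $1/4$ to the left side. Each other block contributes at least $-1/N$. Therefore at least $N/8$ blocks have $p_j>0$ and $W_j>0$. At most one of them has $p_j<1$, so at least $N/16$ blocks satisfy

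$$p_j\ge1\qquad\text{and}\qquad\|y_j/\lambda(p_j)-\theta_j\|<2.\tag{6}$$

For fixed $x$ and uniform $\theta$, the events (6) are independent, and each has probability at most $2^{-n}$. A union bound over sets of blocks gives probability at most $2^{2N}2^{-nN/16}\le2^{-nN/32}$. ∎

## C Proof of Lemma 2

**Step 1: prescribing gradients on one cube.** We use the following standard lamination fact (see [15]), and include its proof.

*Let $v_1,\dots,v_m$ lie in an open ball $\mathcal B$. Let $q_i>0$ sum to one, and put $\bar v=\sum_iq_iv_i$. For every $\varepsilon>0$ there is $U\in C_c^\infty((0,1)^d)$ with $|U|\le\varepsilon$ and $\bar v+\nabla U\in\mathcal B$ everywhere, such that $\bar v+\nabla U=v_i$ on disjoint open sets $O_i\subseteq(0,1)^d$ of volumes at least $q_i-\varepsilon$.*

For $m=1$ take $U=0$. For $m>1$, let $q=q_1/(q_1+q_2)$ and merge $v_1,v_2$ into $v=qv_1+(1-q)v_2$, with weight $q_1+q_2$. Apply the induction hypothesis with $\varepsilon/2$, and let $O$ be the set assigned to $v$. If $v_1=v_2$, split $O$ by a hyperplane in the proportions $q$ and $1-q$.

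Otherwise take a smooth $1$-periodic function $\phi$ with $-q\le\phi'\le1-q$, such that $\phi'=1-q$ and $\phi'=-q$ on intervals of lengths close to $q$ and $1-q$ respectively. A mollified sawtooth has these properties. Take $\chi\in C_c^\infty(O)$ with values in $[0,1]$, equal to $1$ on an open subset of nearly full volume. Add to $U$ the function

$$\omega^{-1}\chi(x)\,\phi(\omega\langle v_1-v_2,x\rangle).$$

On $O$, the new value of $\bar v+\nabla U$ is within $O(1/\omega)$ of the segment $[v_1,v_2]\subset\mathcal B$. Inside the set where $\chi=1$, it equals $v_1$ and $v_2$ on alternating slabs. As $\omega\to\infty$, their volumes tend to values as close as desired to $q|O|$ and $(1-q)|O|$. A large $\omega$ completes the induction.

**Step 2: the target laws.** Fix a point $z$, and write $\nabla\Phi_\theta(z)=\sum_it_ib_i$ as in the definition of thinness, omitting zero vectors. Let $\pi_{z,\theta}$ put mass

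$$\frac{\|b_i\|}{\Gamma}\cdot\frac{1\pm t_i}2\qquad\text{at}\qquad\pm\Gamma\frac{b_i}{\|b_i\|},$$

and the remaining mass at $0$. Its mean is $\nabla\Phi_\theta(z)$. Multiplying a sample by an independent uniform sign gives a law $\bar\pi_z$ that does not depend on $\theta$.

Apply Step 1 to $\pi_{z,\theta}$ and the ball of radius $2\Gamma$ about the origin. Extend the result periodically and subtract its mean. This gives a smooth, $\mathbb Z^d$-periodic, mean-zero function $U_{z,\theta}$ with

$$|U_{z,\theta}|\le1,\qquad\|\nabla\Phi_\theta(z)+\nabla U_{z,\theta}\|\le2\Gamma.$$

For $Y$ uniform on $[0,1]^d$, the law of $\nabla\Phi_\theta(z)+\nabla U_{z,\theta}(Y)$ is within $\nu/3$ of $\pi_{z,\theta}$ in total variation.

**Step 3: assembling the cubes.** Let $Y'$ be uniform on $[0,2\pi]^d$, and put $Z=\frac{\Gamma}{2\sqrt d}(\cos Y'_i)_{i\le d}$. This vector is symmetric, has a density, and has norm at most $\Gamma/2$.

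Choose a side length $h\le\nu/\sqrt d$ so small that every difference $v$ of two values of $\nabla\Phi_\theta$ on a cube of side $h$ satisfies

$$\|v\|\le\Gamma/2,\qquad d_{\rm TV}(Z+v,Z)\le\nu/3.\tag{7}$$

This is possible because the Hessians are bounded and translation is continuous in $L^1$.

Take an integer $J\ge3d/\nu$, and let $I$ be uniform on $\{0,\dots,J-1\}$, with $I,Y,Y'$ independent. Tile $\mathbb R^d$ by cubes of side $h$, shifted by $(Ih/J)\mathbf 1$. For the cube with centre $z$, let $\chi_z$ be a smooth cutoff with values in $[0,1]$ and support in its interior. Require $\chi_z=1$ near all points of the cube at distance at least $h/(2J)$ from its boundary. Take all cutoffs to be translates of one function. Define

$$\xi_\theta(x)=\frac1\omega\sum_z\chi_z(x)\Big[U_{z,\theta}(\omega x+Y)+\frac{\Gamma}{2\sqrt d}\sum_{i=1}^d\sin(\omega x_i+Y'_i)\Big],$$

where the sum runs over the cubes that meet $\mathcal A$. We check the three properties for large $\omega$.

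*Property 1.* The bracket is bounded uniformly in $z,\theta,\omega$, so $|\xi_\theta|=O(1/\omega)$. The support condition follows from the choice of $h$. On a cube meeting $\mathcal A$, the vector $\nabla\Phi_\theta(z)+\chi_z\nabla U_{z,\theta}$ has norm at most $2\Gamma$, by convexity. By (7),

$$\|\nabla(\Phi_\theta+\xi_\theta)\|\le2\Gamma+\Gamma/2+\Gamma/2+O(1/\omega)\le4\Gamma.$$

On the other cubes this gradient is zero.

*Property 2.* Given $I$, each bracket has mean zero. Its second moment $m_{z,\theta}$ is uniformly bounded and depends on neither $x$ nor $\omega$. The cutoffs of one tiling have disjoint supports, so

$$\mathbb E\xi_\theta(x)^2=\frac1{\omega^2J}\sum_I\sum_zm_{z,\theta}\,\chi_z(x)^2.$$

Its first two derivatives are uniformly $O(\omega^{-2})$.

*Property 3.* Define $P_x$ as follows. Draw $I$ and find the cube containing $x$, with a fixed rule on boundaries. Return $0$ if this cube misses $\mathcal A$. Otherwise return a sample of $\bar\pi_z$ plus an independent copy of $Z$.

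Each coordinate of $x$ is at distance less than $h/(2J)$ from the grid for at most one value of $I$. So, except with probability $d/J\le\nu/3$, we have $\chi_z=1$ near $x$. In that case, if the cube meets $\mathcal A$, the gradient $\nabla(\Phi_\theta+\xi_\theta)(x)$ is distributed as

$$\big[\nabla\Phi_\theta(z)+\nabla U_{z,\theta}(Y)\big]+\big[Z+\nabla\Phi_\theta(x)-\nabla\Phi_\theta(z)\big].$$

The brackets are independent, and their laws are within $\nu/3$ of $\pi_{z,\theta}$ and of the law of $Z$ respectively. Multiplying by $\sigma$ and using the symmetry of $Z$ proves the claim. ∎

## D Proof of Theorem 2

**Parameters.** Put

$$r=\frac{4C_0\epsilon}{\epsilon_0L},\qquad A=\frac{2\epsilon r}{\epsilon_0},\qquad n=\Big\lfloor\frac{\kappa_1\delta^2G^2}{\epsilon^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{\kappa_1\delta^2L_0}{\epsilon^2}\Big\rfloor.$$

Then $C_0A/r^2=L/2$. Choose a small universal $\kappa_1$, and then a small universal $\kappa$. The hypothesis on $\epsilon$ ensures that $64\le N\le n$ and

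$$2NA\le\frac{\delta^2}{32},\qquad\frac{3A}{r\delta}C_0\sqrt n\le\frac G8,\qquad\frac{\kappa_1^2Q}4\le nN\le\frac Q3.\tag{8}$$

Apply Lemma 1. Its dimension $1+2nN$ is at most $d$, and our functions ignore any further coordinates.

**The instances.** Define

$$\mu(x)=\sqrt{(\sqrt c+\delta/2)^2+AK(y/r)},\qquad\Phi_\theta(x)=\sqrt{\delta^2/16-AH_\theta(x/r)}.$$

By (8), $\delta/6\le\Phi_\theta\le\delta/4$. Thus $\nabla\Phi_\theta(x)$ is $\nabla H_\theta(x/r)$ times a scalar of absolute value at most $3A/(r\delta)$. The family $(\Phi_\theta)$ is therefore $(G/8)$-thin. Its Hessians are bounded, and its gradients vanish outside $\mathcal A=\{\|y\|\le2\Lambda Nr\}$.

Let $q=2^{-nN/32}$, and apply Lemma 2 with $\nu=\min\{\delta/8,\epsilon,L/2,r,q/T\}$. A sample $S$ consists of three independent objects: the function $\xi_\theta$, a uniform sign $\sigma$, and a number $\zeta$ uniform on $[-\delta/8,\delta/8]$. Set

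$$l(x;S)=\mu(x)+\zeta+\sigma\big(\Phi_\theta(x)+\xi_\theta(x)\big),\qquad f(x;S)=l(x;S)^2-c.$$

**The assumptions.** We have $|l-\mu|\le\delta/2$ and $\mu\ge\mu(0)=\sqrt c+\delta/2$. Hence $f(x;S)\ge0$ and $f(0;S)\le B$. By (8), $\|\nabla\mu\|\le A/(r\delta)\le G/2$, so Lemma 2(1) gives $\|\nabla l\|\le G$.

The cross terms in $\mathbb El^2$ vanish, and so

$$f(x)=\mu^2+\mathbb E\zeta^2+\Phi_\theta^2+\mathbb E\xi_\theta^2-c=\text{const}+A\Psi_\theta(x/r)+\mathbb E\xi_\theta(x)^2.\tag{9}$$

Its Hessian has norm at most $L/2+\nu\le L$. Assumption 2 holds.

If $\|y\|\le3\Lambda Nr$, then $AK(y/r)\le3\Lambda NA\le C\delta^2$. Thus $l\le\sqrt c+C\delta$, which gives $f(x;S)\le CB$ and $\|\nabla f(x;S)\|\le2lG\le CG\sqrt{B+c}$. Elsewhere $\nabla l=\nabla\mu$ and $l\le2\mu$, so $\|\nabla f(x;S)\|\le2\|\nabla(\mu^2)\|\le2A/r\le\delta G$. This proves the additional gradient bound.

**The probability of success.** Draw $\theta$ uniformly. By (9), $\|\nabla f(x)\|\le\epsilon$ implies

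$$\|\nabla\Psi_\theta(x/r)\|\le(\epsilon+\nu)r/A\le\epsilon_0.$$

By Lemma 1(4), any fixed point is $\epsilon$-stationary with probability at most $q$. We compare three experiments.

In the first, a query at $x$ returns $\nabla\mu(x)$ plus a sample of $P_x$. A reading returns an independent uniform number in $[\mu(x)-\delta/2,\mu(x)+\delta/2]$. The outputs are independent of $\theta$, so the success probability is at most $Mq$.

In the second, the surrogate gradients are the true ones, but the readings are still uniform. By Lemma 2(3), the first two experiments can be coupled to agree except with probability $T\nu\le q$. The success probability is at most $2Mq$.

The third experiment is the true one. The surrogate gradient does not involve $\zeta$. Given $\theta$, the past and the current surrogate gradient, a reading therefore has density at most $4/\delta$ on $[\mu(x)-\delta/2,\mu(x)+\delta/2]$. This is at most four times its density in the second experiment. All other conditional laws are the same, so the probability of any event grows by a factor of at most $4^k$.

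The success probability averaged over $\theta$ is thus at most

$$2M4^kq\le M4^k2^{-nN/64}\le M4^ke^{-\kappa Q},$$

by (8), after decreasing $\kappa$ if necessary. Some $\theta$ satisfies the same bound. ∎

## E Proof of Theorem 3

We use two standard facts.

- *Sudakov's inequality* [19, Chapter 7]. A bounded set $\mathcal E\subset\mathbb R^d$ has an $\varepsilon$-net of size at most $\exp(Cw^2/\varepsilon^2)$. Here $w=\mathbb E\sup_{v\in\mathcal E}\langle g,v\rangle$ for a standard Gaussian vector $g$.
- For positive semidefinite matrices, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|^{1/2}$ [20, Section X.1].

**A list of candidate gradients.** For $s=\nabla l(x;S)$, put $Z=(s/G,ss^\top/G^2)$. View $Z$ as a Euclidean vector of dimension $m=d+d^2$. It satisfies $\|Z\|^2\le2$ and lies in the compact convex set

$$\mathcal Z=\{(v,\Sigma):\|v\|\le1,\ \Sigma\succeq0,\ \operatorname{tr}\Sigma\le1\}.$$

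To each element of $\mathcal Z$ associate the ellipsoid

$$\mathcal E(v,\Sigma)=\big\{2G\sqrt c\,v+2G\sqrt B\,\Sigma^{1/2}e:\|e\|\le1\big\}.$$

Its Gaussian width $w$ is at most $2G\sqrt B$. Fix a rule that lists an $(\epsilon/8)$-net of it with exactly $J=\lceil\exp(CG^2B/\epsilon^2)\rceil$ entries, allowing repetitions.

Suppose $f(x)\le B$. We have

$$\nabla f(x)=2\sqrt c\,\mathbb Es+2\mathbb E[(l-\sqrt c)s],\qquad\mathbb E(l-\sqrt c)^2\le f(x)\le B.$$

By Cauchy–Schwarz, $\langle e,\mathbb E[(l-\sqrt c)s]\rangle\le\sqrt{B\,\mathbb E\langle e,s\rangle^2}$ for every $e$. Comparing support functions shows that $\nabla f(x)\in\mathcal E(\mathbb EZ)$.

Call $\hat Z\in\mathcal Z$ *accurate* if

$$\|\hat Z-\mathbb EZ\|\le a:=\min\Big\{\frac{\epsilon}{32G\sqrt c},\frac{\epsilon^2}{32^2G^2B}\Big\}.$$

Then $\nabla f(x)$ is within $2G\sqrt c\,a+2G\sqrt{Ba}\le\epsilon/8$ of $\mathcal E(\hat Z)$. So the list for $\hat Z$ contains a vector $g$ with $\|g-\nabla f(x)\|\le\epsilon/4$. If $\|\nabla f(x)\|>\epsilon$, this vector satisfies $\langle\nabla f(x),g/\|g\|\rangle\ge\epsilon/2$. Smoothness then gives

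$$f\Big(x-\frac\epsilon{2L}\frac g{\|g\|}\Big)\le f(x)-\frac{\epsilon^2}{8L}.\tag{10}$$

**Part 1.** Build a tree with root $0$ and $h=\lceil9LB/\epsilon^2\rceil$ levels, and visit it in breadth-first order. At a node $x$, make $b=\lceil2h^3/a^2\rceil$ queries and let $\hat Z$ be the empirical mean of $Z$. For each $g$ in the resulting list, create the child $x-\epsilon g/(2L\|g\|)$, or $x$ itself if $g=0$.

For the analysis, follow the path that always chooses the entry nearest to the true gradient. The samples at each node are fresh. By Chebyshev's inequality and a union bound, all $h$ estimates on this path are accurate with probability at least $1-h^{-2}$. On that event the path contains an $\epsilon$-stationary node. Otherwise (10) would apply $h$ times and decrease $f$ by more than $B$.

Since $f\ge0$ is $L$-smooth, $\|\nabla f(0)\|\le\sqrt{2LB}$. Every node therefore satisfies

$$\|\nabla f(x)\|\le\sqrt{2LB}+h\epsilon/2\le h\epsilon.\tag{11}$$

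The expected minimum squared gradient norm is at most $\epsilon^2+h^{-2}(h\epsilon)^2=2\epsilon^2$.

The number of queries is at most $bhJ^h$. Both $LB/\epsilon^2$ and $G^2B/\epsilon^2$ are at least $1$, and $a^{-2}\le C(1+c/B)(G^2B/\epsilon^2)^2$. Hence $bhJ^h\le(1+c/B)e^{C\bar Q}$.

**Part 2.** We modify the tree so that the successful position is deterministic. Let $\lambda=a/\sqrt m$. Take the $m+1$ cubic tilings of $\mathbb R^m$ with side $\lambda$ and shifts $i\lambda\mathbf 1/(m+1)$, for $0\le i\le m$. At each node make

$$b=\lceil2h^3(2m+2)^2/\lambda^2\rceil$$

queries. For each tiling, round the empirical mean to the centre of its cube, project onto $\mathcal Z$, and create $J$ children from the result.

For every $x$, in some tiling $\mathbb EZ$ is at distance at least $\lambda/(2m+2)$ from all cube boundaries, because each coordinate excludes at most one tiling. Rounding and projecting $\mathbb EZ$ in the first such tiling gives a deterministic accurate estimate. By Chebyshev's inequality, the empirical mean gives the same estimate with probability at least $1-h^{-3}$.

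Use these deterministic estimates to define a path as in Part 1. It reaches an $\epsilon$-stationary point at a position in the tree that depends only on the instance. With probability at least $1-h^{-2}$, the actual tree has that same point at that position. The position corresponds to a fixed query index $t$, and (11) gives $\mathbb E\|\nabla f(x_t)\|^2\le2\epsilon^2$.

The number of queries is at most $bh((m+1)J)^h\le(1+c/B)e^{C\bar Q}(2d)^{CLB/\epsilon^2}$. ∎

## F Proof of Corollary 1

Apply Theorem 2 with $k=1$, taking the $M=T$ iterates as outputs. Choose $\epsilon$ so that $\kappa Q=\log(8T)$. The hypotheses hold for large $T$ and $d\ge C\log T$, and the right side of (2) equals $1/2$. On the resulting instance,

$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2\ \ge\ \mathbb E\min_{t\le T}\|\nabla f(x_t)\|^2\ \ge\ \frac{\epsilon^2}2=\frac{G\delta^2}2\sqrt{\frac{\kappa L_0}{\log(8T)}}.$$

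For the upper bounds, take $\epsilon^2=C'/\sqrt{\log T}$ in Theorem 3, with $C'$ large in terms of $B,G,L$. For large $T$, the first method uses at most $T$ queries. So does the second when $\log d\le\sqrt{\log T}$. ∎
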